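\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZB}{\mathcal{R}}
\newcommand{\SEQUENCE}{\mbox{\sc Sequence}}
\newcommand{\SLIDINGSUM}{\mbox{\sc SlidingSum}}
\newcommand{\SLIDE}{\mbox{\sc Slide}}
\newcommand{\AMONG}{\mbox{\sc Among}}

\begin{document}
\pagestyle{plain}

\title{Limits of Flow-Based Propagation for Sliding Sums\\ with Gaps and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \SEQUENCE\ and \SLIDINGSUM\ constraints can be propagated with
network flows. We ask which other windows, with gaps or integer
weights, can be slid along a sequence at polynomial cost. The weights
are fixed, each window has its own bounds, and all bounds are written
in binary. We prove that enforcing bounds consistency is NP-hard
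unless the non-zero weights are equally spaced and form a geometric
progression or a triple from one of two explicit families. When the
two end weights have the same absolute value, this gives a dichotomy:
either the constraint is an ordinary sliding sum up to scale, spacing
and signs, and flows apply, or propagation is NP-hard. For example,
sliding $X_t+X_{t-1}+X_{t-3}$ is NP-hard. We also determine all totally
unimodular sliding linear constraints. This shows that no other window
has an exact linear relaxation for all bounds, even on 0/1 variables.
\end{abstract}

\section{Introduction}

Some of the most useful global constraints are propagated by finding
a flow in a network \cite{Regin94,Regin96}. Maher, Narodytska, Quimper
and Walsh \cite{MNQW} obtained such networks for \SEQUENCE\ and
\SLIDINGSUM\ from linear programs. Their \SLIDINGSUM\ propagator takes
polynomial time however large the domains are, and they conjectured
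that their approach would serve other constraints too. The nearest
candidates slide a different window along the sequence. A roster may
limit the total hours worked today, yesterday and a week ago. A
production plan may bound a weighted moving average, or a second
difference. Which windows can be propagated efficiently, with flows or
by any other means?

In this paper, we show that almost none can. We fix the window and, as
in \cite{MNQW}, allow large domains and separate bounds at each
position. If the window is a set of offsets, bounds consistency is
polynomial when the set is an arithmetic progression and NP-hard for
every other set. The dichotomy extends to all weighted windows whose
end weights have equal absolute value. For arbitrary integer weights,
we prove NP-hardness outside three explicit families, and give
polynomial propagators for part of each family. The proof treats the
sequence as a machine whose registers are updated by reflections.
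Outside the three families, this machine can test divisibility by
arbitrarily many coprime numbers.

\section{Background}

All variables take integer values, and all domains are intervals. A
constraint is \emph{bounds consistent} (\emph{BC}) iff both endpoints
of every domain extend to a solution of the constraint within the
domains. Enforcing \emph{BC} empties a domain iff there is no solution.
Conversely, a polynomial satisfiability test gives a polynomial
\emph{BC} propagator by binary search.

A matrix is \emph{totally unimodular} iff all its minors are $0$ or
$\pm1$. We use the following classical results.
\begin{itemize}
\item A totally unimodular system with integer bounds on its rows and
variables has an integer solution if it has a real one (Hoffman and
Kruskal). A matrix is totally unimodular iff every set of its columns
can be given signs so that the signed sum has entries in $\{0,\pm1\}$
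(Ghouila-Houri). A feasible integer program has a solution of
polynomial bit length. For all three, see
\cite[Chapters 17 and 19]{Schrijver}.
\item A group of invertible complex matrices whose elements have
bounded finite order is finite (Burnside \cite{Burnside}).
\item The \emph{unit equation} $x+y=1$ has finitely many solutions in
any finitely generated multiplicative group of non-zero complex numbers
(Siegel, Mahler and Lang \cite{Lang}).
\end{itemize}

\section{The Weighted \SLIDINGSUM\ Constraint}

Fix integer weights $c=(c_0,\ldots,c_k)$ with $k\geq1$ and
$c_0c_k\neq0$. The \emph{window} ending at position $t$ is
\[
R_t=c_0X_t+c_1X_{t-1}+\cdots+c_kX_{t-k}.
\]
The constraint $\SLIDINGSUM_c([X_1,\ldots,X_n],\vec l,\vec u)$ holds iff
$l_t\leq R_t\leq u_t$ for $k<t\leq n$. The input consists of the domains
and the integers $l_t,u_t$, in binary. We sometimes leave a variable or
a window unbounded. A large enough bound of polynomial bit length
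preserves satisfiability.

We can divide the weights by a common factor, rounding the bounds, and
we can negate them. If the positions of the non-zero weights have
greatest common divisor $\Delta$, the constraint splits into $\Delta$
independent constraints with weights $(c_0,c_\Delta,\ldots,c_k)$. None
of this affects whether propagation is polynomial or NP-hard. We
therefore assume from now on that $c$ is \emph{reduced}: $c_0>0$, and
both the weights and the positions of the non-zero weights have
greatest common divisor 1.

\begin{definition}
Reduced weights are \emph{plain} iff they are $(1,1,\ldots,1)$ or
$(1,-1,1,-1,\ldots)$. They are \emph{exceptional} iff they form a
geometric progression, or $k=2$ and $c_1^2=2c_0c_2$, or $k=2$ and
$c_1^2=3c_0c_2$.
\end{definition}

Exceptional weights with $|c_0|=|c_k|$ are plain. Indeed, the ratio of
a geometric progression must then be $\pm1$, and none of $\pm2$ and
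$\pm3$ is a rational square.

Earlier work concentrates on plain weights. The \SEQUENCE\ constraint
\cite{BC94} has 0/1 variables, unit weights and the same bounds on every
window. Complete polynomial propagators are due to van Hoeve {\it et
al.}~\cite{HPRS}, Brand {\it et al.}~\cite{Brand} and Maher {\it et
al.}~\cite{MNQW}. The last of these papers also enforces \emph{BC} on
$m$ contiguous unweighted windows over integer variables with
$O(nm+n^2\log n)$ operations. Dalmau \cite{Dalmau} extended the flow
method to a class of conjunctions of \AMONG\ constraints. Bessiere {\it
et al.}~\cite{Slide} proved that the general \SLIDE\ constraint is
NP-hard when its arity is unbounded. Their dynamic program handles
$\SLIDINGSUM_c$ in $O(nD^{k+1})$ time for domains of size $D$, so any
hardness result for fixed weights needs large domains.

Integer programs with large domains are known to be hard for very
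sparse matrices. Examples are two variables per inequality
\cite{Lagarias}, bounded treewidth \cite{JK}, and path-like matrices
with small entries \cite{Paths}. Those reductions design the matrix. In
our setting the matrix is determined by $n$, only the bounds can be
chosen, and the reduction has to work for every $c$ that is not
exceptional. We borrow three ideas. The encoding of truth values by
residues is due to Stockmeyer and Meyer \cite{SM}. The coprime moduli
come from Lucas sequences \cite{Lucas}. The numbers 1, 2 and 3 arise as
they do in the classification of root systems of rank two
\cite{Humphreys}.

\section{Propagators for Some Exceptional Weights}

For alternating weights, the substitution $X_t\mapsto(-1)^tX_t$ gives an
ordinary sliding sum. The flow-based propagator of \cite{MNQW}
therefore handles all plain weights. Some other exceptional weights
yield to Fourier--Motzkin elimination.

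\begin{theorem}\label{t:easy}
\emph{BC} can be enforced on $\SLIDINGSUM_c$ in polynomial time if, up
to sign and reversal, $c$ is $(1,\rho,\ldots,\rho^k)$, $(1,2\rho,2\rho^2)$
or $(1,6\rho,12\rho^2)$ for an integer $\rho\neq0$.
\end{theorem}
\begin{proof}
Put $X_t=0$ for $t\leq0$. In the first case, let $\mathcal F_t$ consist of
the linear forms $\sum_{j=0}^h\rho^jX_{t-j}$ for $0\leq h\leq k$. In the
other two cases, let it consist of $R_t$ and the forms
$X_t+h\rho X_{t-1}$, with $h\in\{0,1,2\}$ and $h\in\{0,2,3,4,6\}$
respectively. In each case $\mathcal F_t$ contains $X_t$ and $R_t$, and
all its forms have coefficient 1 on $X_t$. Moreover, the difference of
two distinct forms in $\mathcal F_t$ is a non-zero integer multiple of a
form in some $\mathcal F_s$ with $s<t$.

We keep an integer interval for every form, and fail if one is empty.
Given integers $X_1,\ldots,X_{n-1}$, each form in $\mathcal F_n$ confines
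$X_n$ to an integer interval. These intervals share an integer iff they
intersect in pairs. Each pairwise condition bounds the difference of
two forms. After division and rounding, it bounds an earlier form. We
can thus eliminate $X_n,\ldots,X_1$ in turn, and check the remaining
constant forms. Each elimination at most doubles the largest absolute
value of a finite bound. \qed
\end{proof}

\section{Lanes and Loops}

We now study the weights that are not exceptional. Our running example
is $c=(1,1,0,1)$, for which $R_t=X_t+X_{t-1}+X_{t-3}$. Suppose we fix
$X_t=0$ for $t\equiv2\pmod3$, and set the windows ending at the other
positions to zero. Then
\[
X_{3i}=-X_{3i-3},\qquad X_{3i+1}=-X_{3i-2}-X_{3i}.
\]
Up to sign, one residue class stores a number and the other accumulates
multiples of it. We shall find similar behaviour for all weights that
are not exceptional.

Let $B$ be the product of the absolute values of the non-zero weights,
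and let $\ZB=\ZZ[1/B]$. A \emph{unit} is an invertible element of $\ZB$.
For weights in $\{0,\pm1\}$, we simply have $\ZB=\ZZ$.

We call the residue classes modulo $k$ \emph{lanes}. Put $\mu=c_k/c_0$.
For $t=ik+p$ with $0\leq p<k$, write $X_t=\mu^iY_t$. We read the sequence
from left to right, and let $y_q$ be the latest value of $Y$ in lane
$q$. Position $t$ is a \emph{turn} of lane $p$, which replaces $y_p$ by a
new value $y_p'$. Any $k$ consecutive turns form a \emph{round}. In these
terms,
\begin{equation}\label{e:lane}
\frac{R_t}{c_0\mu^i}=y_p'+y_p+\sum_{q\neq p}a_{pq}y_q,\qquad
a_{pq}=\begin{cases}c_{p-q}/c_0&\text{if }q<p,\\
c_{k+p-q}/c_k&\text{if }q>p.\end{cases}
\end{equation}
Each $a_{pq}$ is zero or a unit. At each turn, the bounds let us choose
one of four \emph{moves}:
\begin{itemize}
\item \emph{reflect}: impose $R_t=0$, so that
$y_p'=-y_p-\sum_{q\neq p}a_{pq}y_q$;
\item \emph{clear}: impose $X_t=0$;
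\item \emph{guess}: impose neither;
\item \emph{check}: impose both.
\end{itemize}
Lanes that we do not mention are always cleared. For the moment, we
solve these equations over $\QQ$.

A \emph{transfer} from one pair of lanes to another is a sequence of
consecutive moves with the following property. Start with any two
values in the first pair and zeros elsewhere. Then the equations have a
unique solution, and its entries are fixed $\ZB$-linear combinations of
the two values. At the end, the lanes outside the second pair are zero,
and the values in the second pair are given by a matrix in $GL_2(\ZB)$.

A \emph{loop} on $\{p,q\}$ is a transfer from this pair to itself that
lasts a whole number of rounds. Its matrix $G$ acts on the column
$(y_p,y_q)$, and we write $e_p,e_q$ for the basis vectors. The loop is
\emph{wild} iff, for one of the two ways of naming the lanes, its first
move reflects $p$, we have $G_{qp}\neq0$, and no positive power of $G$ is
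scalar. The condition $G_{qp}\neq0$ says that $e_p$ is not an
eigenvector. In the running example, one round on lanes $0$ and $1$ is a
wild loop with
$G=\left(\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right)$.

\begin{lemma}\label{l:wild}
If $c$ is reduced and not exceptional, there is a wild loop.
\end{lemma}
\begin{proof}
We assume that there is no wild loop and show that $c$ is exceptional.
This is immediate if $k=1$, so let $k\geq2$.

\smallskip\noindent\emph{Step 1: two lanes.}
To \emph{idle} on $\{p,q\}$ is to reflect these two lanes and clear the
others. Let $s_p,s_q$ be the matrices of the two reflections, and put
$\kappa_{pq}=a_{pq}a_{qp}$. An idle round that starts with $p$ has matrix
\[
s_qs_p=\begin{pmatrix}-1&-a_{pq}\\a_{qp}&\kappa_{pq}-1\end{pmatrix},
\]
with determinant 1 and trace $\kappa_{pq}-2$. Suppose $a_{qp}\neq0$. This
loop is not wild, so some power of the matrix is $\pm I$. As the matrix
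is not scalar, its eigenvalues are non-real roots of unity. Its trace
is then a rational algebraic integer strictly between $-2$ and $2$.
Hence $\kappa_{pq}\in\{1,2,3\}$.

In particular, $a_{pq}\neq0$ iff $a_{qp}\neq0$, and we then call $p$ and
$q$ \emph{adjacent}. For adjacent lanes, both reflections preserve the
quadratic form
\[
Q_{pq}=y_p^2/a_{pq}+y_py_q+y_q^2/a_{qp},
\]
which is definite because $0<\kappa_{pq}<4$. We also note that a real
$2\times2$ matrix with non-real eigenvalues $\zeta,\zeta^{-1}$ preserves
only one quadratic form up to scale. Indeed, it acts on quadratic forms
with eigenvalues $\zeta^2$, $1$ and $\zeta^{-2}$.

\smallskip\noindent\emph{Step 2: every loop on adjacent lanes $p,q$
multiplies $Q_{pq}$ by a scalar.}
Suppose first that such a loop has a matrix $G$ with no scalar positive
power. Name the lanes so that $p$ has its turn first. Consider an idle
stretch, with matrix $W$, that starts at the same point of the round as
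the loop. An idle round has finite order. We can therefore extend this
stretch to a whole number of rounds by a non-empty idle stretch with
matrix $W^{-1}$. Running the extension, then the loop, and then the
first stretch gives a loop with matrix $WGW^{-1}$.

Let the first stretch stop just before its first, second or third
reflection. The resulting three loops each begin with a reflection, and
none is wild. Hence
\[
e_p=(1,0),\qquad s_pe_q=(-a_{pq},1),\qquad
s_ps_qe_p=(\kappa_{pq}-1,-a_{qp})
\]
are all eigenvectors of $G$. They are pairwise independent, so $G$ is
scalar. This is a contradiction.

The loops on $\{p,q\}$ that start at a given point of the round are
closed under composition. We have just seen that their images in
$PGL_2(\QQ)$ have finite order, so these images form a group. Each order
divides 12, since the ratio of the eigenvalues is a root of unity of
degree at most two. The group acts faithfully on $2\times2$ matrices by
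conjugation, so it is finite by Burnside's theorem. Scale its matrices
over the reals to determinant $\pm1$, and average a positive definite
form over them. The result is preserved by all the scaled matrices. One
of them is the idle round, so the result is a multiple of $Q_{pq}$.

\smallskip\noindent\emph{Step 3: all lanes are adjacent.}
Suppose that $q$ is adjacent to distinct lanes $p$ and $r$, which are
not adjacent to each other. Start just after a turn of $q$, with values
in $p$ and $q$ only, and run three rounds.
\begin{enumerate}
\item Reflect $p$ and $r$, and clear $q$. Let $v$ be the new value in $p$
and $w$ the old value in $q$. We reach
$(y_p,y_q,y_r)=(v,0,-a_{rq}w)$.
\item Reflect all three lanes. We reach
$(y_p,y_q)=(-v,\,a_{qp}v-\kappa_{qr}w)=s_q(-v,\kappa_{qr}w)$.
\item Reflect $p$ and $q$, and clear $r$.
\end{enumerate}
This is a loop on $\{p,q\}$ with matrix
$s_qs_ps_q\,\mathrm{diag}(-1,\kappa_{qr})\,s_p$. By Step 2, the diagonal
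factor multiplies $Q_{pq}$ by a scalar. But it keeps the coefficient of
$y_p^2$ and makes that of $y_py_q$ negative, which is impossible.

Every connected component of the adjacency graph is therefore complete.
By (\ref{e:lane}), distinct lanes $p,q$ are adjacent iff
$c_{(p-q)\bmod k}\neq0$. As $c$ is reduced, the positions of the non-zero
weights generate $\ZZ/k\ZZ$, so the graph is connected. If $k=2$, we get
$c_1^2/(c_0c_2)=\kappa_{01}\in\{1,2,3\}$, and $c$ is exceptional.

\smallskip\noindent\emph{Step 4: three lanes.}
Let $k\geq3$, and let $p,q,r$ take their turns in this cyclic order.
Start just before a turn of $r$, with $(y_p,y_q)=(v,w)$ and zeros
elsewhere. There are two transfers to $\{q,r\}$, each ending with
$(y_q,y_r)=(w,z)$:
\begin{align*}
F&:\ \text{reflect $r$ and clear $p$, so that } z=-a_{rp}v-a_{rq}w;\\
H&:\ \text{guess $r$ and check $p$, so that } v=-a_{pr}z-a_{pq}w.
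\end{align*}
There is also a transfer $F'$ back to the starting pair and the starting
point of the round. It moves to $\{r,p\}$ and then to $\{p,q\}$ in the
same way as $F$, idling as needed.

Let $W$ be an idle round on $\{q,r\}$. Both $F'F$ and $F'WF$ are loops, so
$F^{-1}WF$ multiplies $Q_{pq}$ by a scalar. This scalar is 1, because the
determinant is 1 and the form is definite. The same matrix has non-real
eigenvalues and preserves $Q_{qr}\circ F$. Hence $Q_{qr}\circ F$ is a
multiple of $Q_{pq}$. The same argument applies to $H$. Substituting the
two equations above gives
\begin{align*}
Q_{qr}\circ F&=(a_{rp}^2/a_{rq})\,v^2+a_{rp}\,vw+w^2/a_{qr},\\
Q_{pq}\circ H^{-1}&=(a_{pr}^2/a_{pq})\,z^2+a_{pr}\,zw+w^2/a_{qp}.
\end{align*}
Comparing the first two coefficients with those of $Q_{pq}$ and $Q_{qr}$
respectively, we get
\[
a_{rp}a_{pq}=a_{rq},\qquad a_{pr}a_{rq}=a_{pq}.
\]
Thus $\kappa_{rp}=1$. By cyclic symmetry $\kappa_{pq}=1$, and so
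$a_{rp}=a_{rq}a_{qp}$.

Take $(p,q,r)=(0,1,j)$. This gives $c_j=c_{j-1}c_1/c_0$ for $2\leq j<k$,
and $\kappa_{01}=1$ gives the same equation for $j=k$. The weights form a
geometric progression. \qed
\end{proof}

\section{Enforcing Divisibility}

We next use a wild loop to force divisibility. In the running example,
fix $X_2$, $X_5$, $X_7$, $X_8$ and $X_{11}$ to zero, and impose $R_t=0$ for
$t\in\{4,6,7,9,10,12,13\}$. The solutions $(X_1,\ldots,X_{13})$ are the
multiples of
\[
(2,\,0,\,-1,\,-1,\,0,\,1,\,0,\,0,\,-1,\,1,\,0,\,1,\,-2).
\]
These equations copy $X_1$ to $X_{13}$, up to sign, and force it to be
even.

In general, a \emph{block} consists of variables $X_s,\ldots,X_t$, padded
on each side with $k-1$ variables fixed to zero. Some of its variables,
and some of the windows that lie within the padded range, are set to
zero. We require the rational solutions to form a line on which neither
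$X_s$ nor $X_t$ vanishes identically. The integer solutions are then the
multiples of a \emph{generator}, whose entries have greatest common
divisor 1. A block can be shifted to any position.

The \emph{core} of a non-zero element of $\ZB$ is the positive integer
coprime to $B$ that differs from it by a unit factor. A block has
\emph{modulus} $h$ iff the first and last entries of its generator both
have core $h$. Equivalently, $h$ is a positive integer coprime to $B$,
the ratio $X_t/X_s$ is a unit, and a solution has all its entries in
$\ZB$ iff $X_s\in h\ZB$.

We place blocks side by side so that they share their padding. If one
ends at $t$, the next starts at $t+k$. The window $c_kX_t+c_0X_{t+k}$
belongs to neither, and we call it their \emph{joint}. Setting the joint
to zero merges them into one block. If both have moduli then, by the
second description, the merged block has their least common multiple as
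its modulus.

\begin{lemma}\label{l:moduli}
Suppose there is a wild loop. Then there are a positive integer $g$ and
pairwise coprime integers $m_j>1$, one for each sufficiently large prime
$j$, such that a block of length $O(j)$ and modulus $gm_j$ can be built in
time polynomial in $j$.
\end{lemma}
\begin{proof}
Let the loop have matrix $G$, with trace $\tau$ and determinant $\delta$.
Define $U_0=0$, $U_1=1$ and $U_{j+1}=\tau U_j-\delta U_{j-1}$. By the
Cayley--Hamilton theorem,
\begin{equation}\label{e:lucas}
G^j=U_jG-\delta U_{j-1}I.
\end{equation}
No positive power of $G$ is scalar, so $U_j\neq0$ for $j\geq1$.

Start with a value $x$ in lane $q$ and zeros elsewhere. Run the loop $2j$
times, but replace the very first move, which reflects $p$, by a guess.
This has the same effect as starting from $(y_p,y_q)=(z,x)$ with $z$
arbitrary. Fix to zero the variable that holds $y_q$ after $j$
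repetitions. After the last repetition, clear $p$.

The state after $j$ repetitions is $(\xi,0)$ for an arbitrary $\xi$. All
values are fixed $\ZB$-multiples of $\xi$, because $G$ is invertible over
$\ZB$, and one of them is $\xi$ itself. The first and last values in lane
$q$ are
\[
(G^{-j})_{qp}\,\xi=-\delta^{-j}G_{qp}U_j\,\xi
\qquad\text{and}\qquad (G^j)_{qp}\,\xi=G_{qp}U_j\,\xi .
\]
Each $X_t$ is a unit times $Y_t$. After padding with zeros, we therefore
have a block of modulus $gm_j$, where $g$ is the core of $G_{qp}$ and $m_j$
is the core of $U_j$.

Suppose a prime $\pi\nmid B$ divides $m_i$ and $m_j$ for distinct primes
$i$ and $j$. Equation (\ref{e:lucas}) also holds for
$C=\left(\begin{smallmatrix}0&-\delta\\1&\tau\end{smallmatrix}\right)$.
Modulo $\pi$, the matrix $C$ is invertible and both $C^i$ and $C^j$ are
scalar. Then $C$ is scalar modulo $\pi$, which is false. So the $m_j$ are
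pairwise coprime.

It remains to show that $U_j$ is a unit for only finitely many primes
$j$. Let $\alpha,\beta$ be the eigenvalues of $G$. If $\alpha=\beta$, then
$\alpha$ is rational and $\alpha^2=\delta$, so $\alpha$ is a unit. Hence
$U_j=j\alpha^{j-1}$ is not a unit when $j\nmid B$. Otherwise
$\theta=\alpha/\beta$ is not a root of unity, and
\[
\theta^j+(\beta-\alpha)\beta^{-j}U_j=1.
\]
If $U_j$ is a unit, both terms lie in the group generated by $-1$,
$\alpha$, $\beta$, $\beta-\alpha$ and the primes dividing $B$. The powers
$\theta^j$ are distinct, so the finiteness theorem for the unit equation
completes the proof. \qed
\end{proof}

\section{Hardness of Bounds Consistency}

We now pass one integer along the sequence and test its residues. To
test it modulo $d$, we add a small number at a joint and require the sum
to be divisible by $d$. At the next joint we subtract a small number.
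The integer is kept divisible by a much larger modulus $M$, which forces
the two small numbers to agree. The integer thus survives the test.

\begin{theorem}\label{t:hard}
Fix any reduced weights $c$ that are not exceptional. With separate
bounds for each window, and with bounds and domains in binary,
satisfiability of $\SLIDINGSUM_c$ is NP-complete. Hence enforcing
\emph{BC} is NP-hard.
\end{theorem}
\begin{proof}
Membership in NP is clear. We reduce from 3-SAT with three distinct
variables in each clause, using the blocks given by Lemmas~\ref{l:wild}
and~\ref{l:moduli}.

\smallskip\noindent\emph{Blocks.}
We make one test for each Boolean variable and one for each clause, $N$
in all. Test $i$ has a number $d_i$. The variables receive distinct
numbers $m_j$, and a clause receives the product of the numbers of its
variables. By merging, we obtain a block $T_i$ of modulus $gd_i$. Write
the first and last entries of its generator as $gd_i\gamma_i$ and
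$gd_i\gamma_i'$. Here $\gamma_i$ and $\gamma_i'$ are integers and units.

Let $M$ be a product of further distinct numbers $m_j$, with
\begin{equation}\label{e:M}
M>d_i\,|c_0c_k\gamma_i\gamma_i'|\qquad\text{for all }i.
\end{equation}
We use the smallest available primes $j$ throughout. The right hand side
then has polynomial bit length, so polynomially many factors suffice.
Merging their blocks gives a block $P$ of modulus $gM$. Write the end
entries of its generator as $gM\sigma$ and $gM\sigma'$, where $\sigma$ and
$\sigma'$ are again integers and units. We lay out
\[
P_0,\ T_1,\ P_1,\ T_2,\ \ldots,\ T_N,\ P_N,
\]
where each $P_i$ is a copy of $P$. In an integer solution, $P_i$ holds
$x_i$ times its generator and $T_i$ holds $w_i$ times its generator, for
integers $x_i$ and $w_i$.

\smallskip\noindent\emph{Joints.}
The joints to the left and right of $T_i$ equal $c_0g\gamma_iz_i$ and
$c_kg\gamma_i'z_i'$, where
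\[
z_i=d_iw_i+M\frac{c_k\sigma'}{c_0\gamma_i}\,x_{i-1},\qquad
z_i'=d_iw_i+M\frac{c_0\sigma}{c_k\gamma_i'}\,x_i .
\]
We bound these two windows so that $z_i$ and $z_i'$ lie in the same
interval $J_i$. It will have integer endpoints and length at most $d_i$.
The difference $z_i-z_i'$ is an integer multiple of
$M/(c_0c_k\gamma_i\gamma_i')$, so (\ref{e:M}) forces $z_i=z_i'$. Put
$x=x_0$. It follows that every $x_i$ is a known unit times $x$, and that
\[
z_i=z_i'=d_iw_i+\eta_ix,
\]
where $\eta_i$ is $M$ times a known unit. The $\eta_i$ have polynomial bit
length and do not depend on the intervals $J_i$.

\smallskip\noindent\emph{Denominators.}
We next force every $\eta_ix$ to be an integer. There is nothing to do if
$B=1$. Otherwise it suffices to force $\pi^E\mid x$ for each prime
$\pi\mid B$, where $E$ is polynomially bounded.

We use two kinds of short block. The first is a single variable.
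Crossing it and one zero joint from left to right multiplies a value by
$-\mu$. The second has only two unfixed variables $X_s$ and $X_{s+b}$,
where $0<b<k$ and $c_b\neq0$, and has the equation $R_{s+b}=0$. Crossing
it and one zero joint multiplies a value by $\mu c_b/c_0$.

The prime $\pi$ divides some non-zero weights but not all of them. Hence
one of these factors has non-zero $\pi$-adic valuation. If that valuation
is negative, we attach copies of the block at the right end of the
sequence, using zero joints. If it is positive, we attach them at the
left end. Each unfixed new variable equals $gMx$ times a known unit. We
continue until one such unit has valuation at most $-E$. As $gM$ is
coprime to $B$, this forces $\pi^E\mid x$. We treat the primes dividing
$B$ one after another. Their number is constant, so the length remains
polynomial.

\smallskip\noindent\emph{Tests.}
Test $i$ now says that $\eta_ix$ is congruent modulo $d_i$ to an integer
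in $J_i$. Since $d_i$ is coprime to $B$ and $M$, the number $\eta_i$ has a
well-defined and invertible residue modulo $d_i$.

For a variable, we take $J_i=[0,1]$. This leaves two residues for $x$
modulo $d_i$. We read $0$ as false and $\eta_i^{-1}$ as true. For a clause,
the falsifying assignment corresponds to one residue $r$ of $x$ modulo
$d_i$, by the Chinese remainder theorem. We take $J_i=[f+1,f+d_i-1]$ with
$f=\eta_ir\bmod d_i$, which excludes exactly this residue. Every solution
of the constraint therefore gives a satisfying assignment.

Conversely, take a satisfying assignment. Choose $x$ with the
corresponding residues and divisible by a high power of $B$. Then all
$x_i$, all $\eta_ix$ and all variables in the short blocks are integers.
Every test is passed, so there are integers $w_i$ with $z_i=z_i'\in J_i$.
This is a solution of the constraint. \qed
\end{proof}

The theorem covers, for example, the second difference $(1,-2,1)$ and the
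weighted moving sums $(1,2,1)$ and $(3,2,1)$. For the following class of
weights, which contains all symmetric weights and all weights in
$\{0,\pm1\}$, it leaves no case open.

\begin{corollary}
Fix reduced weights $c$ with $|c_0|=|c_k|$, and let the input be as in
Theorem~\ref{t:hard}. If $c$ is plain, a flow-based propagator enforces
\emph{BC} on $\SLIDINGSUM_c$ in polynomial time. Otherwise enforcing
\emph{BC} is NP-hard. In particular, sliding the sum over a fixed set of
offsets is polynomial if the set is an arithmetic progression, and
NP-hard if it is not.
\end{corollary}

\section{Sliding Constraints on 0/1 Variables}

On 0/1 variables, fixed weights can be handled by dynamic programming,
at a cost exponential in $k$. The flow for \SEQUENCE\ avoids this cost
because its linear relaxation is exact. Our blocks show, with no
complexity assumption, that only plain weights have this property. Let
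$A_n(c)$ be the banded Toeplitz matrix whose rows are the windows
$R_{k+1},\ldots,R_n$.

\begin{theorem}\label{t:tu}
For reduced weights $c$, the following are equivalent.
\begin{enumerate}
\item The weights are plain.
\item The matrix $A_n(c)$ is totally unimodular for all $n$.
\item Every instance of $\SLIDINGSUM_c$ with domains contained in
$\{0,1\}$, and separate integer bounds for each window, is satisfiable
whenever its linear relaxation is.
\end{enumerate}
\end{theorem}
\begin{proof}
Plain weights give a consecutive ones matrix up to the signs of rows and
columns, so 1 implies 2. The theorem of Hoffman and Kruskal shows that 2
implies 3.

Assume 3, and take any set $J$ of columns. Give the variables in $J$ the
domain $\{0,1\}$ and fix the others to zero. Let $b_t$ be the sum over $J$
of the row $R_t$, and impose
$\lfloor b_t/2\rfloor\leq R_t\leq\lceil b_t/2\rceil$. Setting the variables
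in $J$ to $1/2$ satisfies the relaxation, so there is a 0/1 solution $X$.
The signs $2X_j-1$ for $j\in J$ satisfy Ghouila-Houri's condition. This
gives 2.

Finally, assume 2. The weights lie in $\{0,\pm1\}$, so they are plain if
they are exceptional. If they are not exceptional, Lemmas~\ref{l:wild}
and~\ref{l:moduli} give a block of modulus greater than 1. Its generator,
restricted to the unfixed variables, spans the kernel of a submatrix of
some $A_n(c)$. By Cramer's rule, this kernel is also spanned by a vector
of signed minors, whose entries lie in $\{0,\pm1\}$. This is a
contradiction. \qed
\end{proof}

Network matrices and their transposes are totally unimodular
\cite{Schrijver}. Hence, unless $c$ is plain, $A_n(c)$ is neither of these
once $n$ is large enough.

\section{Conclusion}

We have determined how far the flow-based treatment of sliding sums
extends when the window has gaps or weights. Up to scale, spacing and
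signs, the ordinary window is the only one whose matrix is totally
unimodular. Among fixed windows whose end weights have equal absolute
value, it is also the only one for which \emph{BC} can be enforced in
polynomial time over large domains with separate window bounds, unless
P $=$ NP. For general integer weights, the same NP-hardness holds outside
three explicit families.

Two questions remain open. The first is the complexity of the
exceptional weights that Theorem~\ref{t:easy} does not cover, such as
$(2,-3)$ and $(1,3,3)$. The second is whether Theorem~\ref{t:hard} still
holds when all windows share the same bounds.

\end{document}
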